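# Sharp dominance thresholds for minimum residual iterations with Frobenius norm approximate inverses

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $A=I-B$ be of order $n$, with all row and column sums of $|B|$ at most $\theta<1$. Let $G$ minimize $\gamma=\|I-GA\|_{\rm F}^2$ on a prescribed sparsity pattern containing the diagonal. For fixed $\theta<1/2$, the distance $\delta$ from the spectrum of $GA$ to the origin satisfies the sharp bound $\delta\geqslant(1-2\theta)/(1-\theta)$, and the minimum residual method reaches the accuracy $\varepsilon$ in $O(\log(n/\varepsilon))$ iterations. For every $\theta>1/2$, the matrix $G$ can be singular, or the method can stagnate for a number of steps proportional to $n$. With the pattern of a sufficiently high fixed power of $A$, the threshold moves to $(\sqrt5-1)/2$, and to $4^{-1/5}$ for Hermitian $A$. Above these values no fixed power prevents the failure. Moreover, for $\theta>1/2$ and suitable patterns, Kaporin's iteration number bound $O(\gamma\log\delta^{-1}/\log\log\delta^{-1})$ is attained, up to a factor depending on $\theta$, for all large $\gamma\leqslant\delta^{-1/4}$.

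KEY WORDS: minimum residual method; sparse approximate inverse; Frobenius norm; diagonal dominance; M-matrix; iteration number lower bound

## 1. INTRODUCTION

Let a non-singular system $Ax=b$ of order $n$ be replaced by

$$Mx=Gb,\qquad M=GA$$

The minimum residual method (GMRES [1]) then produces residuals with Euclidean norms

$$\|r^k\|=\min\{\|P(M)r^0\|:\ \deg P\leqslant k,\ P(0)=1\}\tag{1}$$

Put

$$R=I-M,\qquad \gamma=\|R\|_{\rm F}^2,\qquad \delta=\min|\lambda(M)|$$

For diagonalizable $M$ with eigenvector condition number $\kappa$ and $0<\delta\leqslant1$, Kaporin [2] proved that $\|r^k\|/\|r^0\|\leqslant\kappa({\rm e}/\delta)^\gamma(6.924\gamma/k)^{k/2}$. For fixed $\kappa$ and fixed accuracy, $\gamma\geqslant1$ and small $\delta$, this gives the iteration number

$$k=O\left(\gamma\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\right)\tag{2}$$

He also constructed matrices $M$ for which this order is attained.

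A principal purpose of Reference [2] was to justify sparse approximate inverse (SAI) preconditioning [3–6]. Here a *pattern*, that is, a family of index sets $S_i\ni i$, is given, and $G$ is the unique minimizer of $\gamma$ subject to $G_{ij}=0$ for $j\notin S_i$. From now on $G$ denotes this minimizer. The extremal matrices in Reference [2] were not obtained by such a minimization, so (2) might be improvable for SAI. In particular, Section 4.1 of that paper names diagonal dominance of $A$ as a case in which $\delta$ can be kept away from zero. We determine how much dominance is needed for this, and how far (2) can then be improved.

The known criteria for non-singularity of $G$ mostly assume that the residual is already small [4–6]. For instance, if the rows of $R$ have at most $s$ non-zeros and norms at most $\epsilon$, then $\|R\|_\infty\leqslant\sqrt s\,\epsilon$, see Reference [5]. It is well recognized that singularity cannot be excluded for general $A$ [6]. A deterioration of conditioning under the different, factorized, approximate inverse is reported in Section 4.1 of Reference [2], and spectral objectives for factorized inverses have recently been proposed in Reference [7]. There is a satisfactory theory under diagonal dominance for the approximate inverse that annihilates the residual on the pattern, see Chapter 8 of Reference [8], but that matrix is not the minimizer of $\gamma$. To our knowledge, no sharp dominance condition has been given for the minimizer.

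For $0<\theta<1$ we consider the class of complex matrices

$$\mathscr D(\theta)=\{A=I-B:\ \|B\|_\infty\leqslant\theta,\ \|B\|_1\leqslant\theta\}$$

Row scaling of $A$ does not change $M$, so membership in this class is needed only after such a scaling. Since $\|B\|\leqslant\theta$, the method *without* preconditioning satisfies $\|r^k\|\leqslant\theta^k\|r^0\|$ on the whole class.

By the *pattern of $A^p$* we mean the standard choice [9] in which $S_i$ consists of the indices reachable from $i$ in at most $p$ steps in the directed graph of $B$. A pattern has *level $p$* if it contains the pattern of $A^p$. Every pattern has level 0.

Table I summarizes the results. Below each threshold, $\delta$ is bounded away from zero and $O(\log(n/\varepsilon))$ iterations suffice, whatever the values of $\gamma$ and $\kappa$. Above it there are M-matrices for which $G$ is singular, and others for which the method stagnates for $\Omega(n)$ steps. In the last two rows, the failure occurs for every fixed $p\geqslant1$.

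**Table I.** Dominance thresholds.

| Matrices in $\mathscr D(\theta)$ | Patterns | Threshold |
|---|---|---|
| all, or Hermitian only | all | $1/2$ |
| all | that of $A^p$, with $p=p(\theta)$ large | $\theta_{\rm u}=(\sqrt5-1)/2\approx0.618$ |
| Hermitian | that of $A^p$, with $p=p(\theta)$ large | $\theta_{\rm h}=4^{-1/5}\approx0.758$ |

Section 2 contains the estimates valid below the thresholds. Section 3 proves their optimality and the lower bound matching (2). Some consequences for preconditioning are drawn in Section 4, and Section 5 gives a small explicit example. Four technical lemmas are collected in the Appendix.

## 2. CONVERGENCE BELOW THE THRESHOLDS

Fix a row $i$, and write $S=S_i$ and $T$ for the complement of $S$. Put

$$F=B_{SS},\qquad Q=B_{ST},\qquad Z=(I-F)^{-1}Q$$

Terms involving $T$ are zero if $T$ is empty. Let $\Pi$ be the orthogonal projector onto $\{A^{\rm H}y:\ y_T=0\}$. The minimization of $\gamma$ splits into least squares problems for the rows, and the $i$th row of $M$ equals the $i$th row of $\Pi$. For any vector $x$, the vectors $w=\Pi x$ and $h=x-w$ therefore satisfy

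$$(Mx)_i=w_i,\qquad (Rx)_i=h_i,\qquad w=A^{\rm H}y,\qquad y_T=0,\qquad (Ah)_S=0\tag{3}$$

In particular, $w_S=(I-F^{\rm H})y_S$ and $w_T=-Q^{\rm H}y_S$. Hence

$$w_T=-Z^{\rm H}w_S,\qquad h_S=Zh_T,\qquad h_T=x_T+Z^{\rm H}(x_S-Zh_T)\tag{4}$$

For $A\in\mathscr D(\theta)$, Lemma A1 gives

$$\|Z\|_\infty\leqslant\theta,\qquad \sum_j|Z_{ij}|\leqslant\theta^{p+1}\quad\text{for a pattern of level }p\tag{5}$$

The second inequality holds because the $i$th row of $|F|^{m-1}|Q|$ vanishes for $m\leqslant p$. The bound on the column sums gives

$$\|Z^{\rm H}\|_\infty\leqslant\rho\equiv\frac{\theta}{1-\theta}\tag{6}$$

### 2.1. Separation of the spectrum for arbitrary patterns

**Theorem 1**
Let $\theta<1/2$ and $A\in\mathscr D(\theta)$. Then for every pattern

$$\delta\geqslant\frac{1-2\theta}{1-\theta}\tag{7}$$

Moreover, there is an integer $d$, depending only on $\theta$, such that $\|r^k\|\leqslant\varepsilon\|r^0\|$ whenever $0<\varepsilon<1$ and $k\geqslant d\lceil\log_2(\sqrt n/\varepsilon)\rceil$.

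*Proof*
We estimate the resolvent of $M$ in the maximum norm. Let $x\ne0$ and $u=Ax$. Scale $x$ so that $u_i=\|u\|_\infty=1$ for some $i$, and use (3) for this row. Clearly $\|x\|_\infty\leqslant1/(1-\theta)$.

Since $\rho<1$, relations (4) and (6) show that $\|w\|_\infty=\|w_S\|_\infty$. The equation $(Aw)_S=u_S$ then gives $\|w_S\|_\infty\leqslant1+\theta\|w_S\|_\infty$. Consequently $\|w_T\|_\infty\leqslant\rho/(1-\theta)$.

For $\lambda\in\mathbf C$, the vector $v=w-\lambda x$ satisfies $(Av)_S=(1-\lambda)u_S$. Thus

$$v_S=(1-\lambda)(I-F)^{-1}u_S+Zv_T,\qquad \|v_T\|_\infty\leqslant\frac{|\lambda|+\rho}{1-\theta}$$

Take the weights $q_m$ of Lemma A1 for the row $i$, and put $\omega=\sum_m q_m\theta^m\in[0,\theta]$. With $\mathbf 1$ the vector of ones, the lemma gives $\sum_j|Z_{ij}|\leqslant\omega$ and

$$|((I-F)^{-1}u_S)_i|\geqslant1-\sum_{j\geqslant1}(|F|^j\mathbf 1)_i=\frac{1-2\theta+\omega}{1-\theta}$$

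It follows that

$$|((M-\lambda I)x)_i|=|v_i|\geqslant\frac{|1-\lambda|(1-2\theta+\omega)-\omega(|\lambda|+\rho)}{1-\theta}$$

The right-hand side is affine in $\omega$. It is therefore at least the smaller of its values at $0$ and $\theta$, which is

$$\psi(\lambda)=\min\{(1-\rho)|1-\lambda|,\ |1-\lambda|-\rho|\lambda|-\rho^2\}$$

Hence $\psi(\lambda)>0$ implies that $M-\lambda I$ is non-singular and

$$\|(M-\lambda I)^{-1}\|_\infty\leqslant\frac1{(1-\theta)\psi(\lambda)}\tag{8}$$

If $|\lambda|<1-\rho$, then $|1-\lambda|-\rho|\lambda|-\rho^2\geqslant(1+\rho)(1-\rho-|\lambda|)>0$. This proves (7).

The function $\psi$ has Lipschitz constant at most 2, tends to infinity with $|\lambda|$, and is at least $1-\rho$ on $(-\infty,0]$. Choose $\Lambda>1$ so that $\psi\geqslant1$ for $|\lambda|\geqslant\Lambda$, and let

$$K=\{\lambda:\ |\lambda|\leqslant\Lambda,\ \operatorname{dist}(\lambda,(-\infty,0])\geqslant(1-\rho)/4\}$$

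Outside the interior of $K$ one has $\psi\geqslant(1-\rho)/2$. The complement of $K$ is connected and contains the origin. By Runge's theorem, $1/\lambda$ is a uniform limit of polynomials on $K$, so there are polynomials $P$ with $P(0)=1$ that are arbitrarily small on $K$.

Cauchy's integral over $\partial K$ and (8) now provide one such $P$, depending only on $\theta$, with $\|P(M)\|_\infty\leqslant1/2$. Let $d$ be its degree. Using $P^j$ in (1) gives $\|r^{jd}\|\leqslant\sqrt n\,2^{-j}\|r^0\|$. □

*Remark 1*
Row dominance alone is insufficient, however strong it is. Let the only non-zeros of $B$ be $B_{jn}=\theta$ for $j<n$. Take $S_j=\{1,\ldots,n-1\}$ for $j<n$, and $S_n=\{n\}$. By (4), the vector $(1,\ldots,1,0)^{\rm T}$ is an eigenvector of $M$ with eigenvalue $1/(1+(n-1)\theta^2)$.

### 2.2. Patterns containing that of a power of the matrix

Note that

$$m\leqslant4^{(m+1)/5},\qquad m=1,2,\ldots\tag{9}$$

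with equality for $m=4$. This is checked directly for $m\leqslant4$, and follows from $5/4<4^{1/5}$ for larger $m$. We may therefore define

$$\Phi_{\rm u}(\theta)=\frac1{1-\theta-\theta^2}\quad(\theta<\theta_{\rm u}),\qquad 
\Phi_{\rm h}(\theta)=\frac1{1-\theta}\max_{m\geqslant1}\frac{1-\theta^{m+1}}{1-m\theta^{m+1}}\quad(\theta<\theta_{\rm h})$$

For the remaining $\theta<1$, each function is set equal to $+\infty$.

**Theorem 2**
Let the pattern have level $p\geqslant0$.

(a) If $A\in\mathscr D(\theta)$ and $\theta<\theta_{\rm u}$, then $\|R\|_\infty\leqslant\theta^{p+1}\Phi_{\rm u}(\theta)$.

(b) If $A\in\mathscr D(\theta)$ is Hermitian and $\theta<\theta_{\rm h}$, then $\|R\|_\infty\leqslant\theta^{p+1}\Phi_{\rm h}(\theta)$.

(c) If $A=I-B$ is Hermitian and the spectral radius of $|B|$ is at most $\theta<\theta_{\rm h}$, then

$$|R|\leqslant\sum_{j\geqslant0}4^{j/5}|B|^{p+1+j}\ \text{ entrywise},\qquad \|R\|\leqslant\frac{\theta^{p+1}}{1-4^{1/5}\theta}$$

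*Proof*
Let $\|x\|_\infty\leqslant1$ and $H=\|h_T\|_\infty$. By (3)–(5), one has $|(Rx)_i|\leqslant\theta^{p+1}H$. The last equation in (4) gives $H\leqslant1+\rho(1+\theta H)$, that is, $H\leqslant\Phi_{\rm u}(\theta)$. This proves (a).

In the Hermitian case $F^{\rm H}=F$, so

$$h_T=x_T+Q^{\rm H}y_S,\qquad y_S=(I-F)^{-1}x_S-\sum_{m\geqslant1}mF^{m-1}Qh_T$$

By Lemma A1, each component of $|y_S|$ is at most a weighted mean of the numbers $(1-\theta^m)/(1-\theta)+m\theta^mH$, $1\leqslant m\leqslant\infty$. Here the value at $m=\infty$ is the limit. For an $m$ giving the largest of these numbers, $H\leqslant1+\theta\|y_S\|_\infty$ yields

$$H\leqslant\frac{1-\theta^{m+1}}{1-\theta}+m\theta^{m+1}H$$

The resulting bounds on $H$ for $m=\infty$ and $m=1$ coincide. Hence $H\leqslant\Phi_{\rm h}(\theta)$, which proves (b).

For (c) we expand in walks, a familiar device for matrix inverses (see, e.g. Reference [10]). The weight of a walk is the product of the entries of $B$ along it. By (4),

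$$(Rx)_i=\big(Z(I+Z^{\rm H}Z)^{-1}(x_T+Z^{\rm H}x_S)\big)_i,\qquad Z^{\rm H}Z=\sum_{m\geqslant1}mB_{TS}F^{m-1}B_{ST}\tag{10}$$

An entry of $(Z^{\rm H}Z)^a$ is thus a sum over walks made of $a$ consecutive excursions from $T$ through $S$ back to $T$. An excursion with $m$ visits to $S$ has $m+1$ steps and multiplies the weight by $m$. A walk determines its excursions uniquely. By (9), the series $\sum_a|(Z^{\rm H}Z)^a|$ is dominated by a block of the convergent series $\sum_j4^{j/5}|B|^j$. The inverse in (10) may therefore be replaced by its Neumann series.

After this substitution, each walk starting at $i$ occurs at most once. It consists of a part ending at the first visit to $T$, some excursions, and possibly a final part in $S$. The first part has at least $p+1$ steps. Hence a walk of length $p+1+j$ has a coefficient of modulus at most $4^{j/5}$. This proves the entrywise bound. The norm bound follows because $|B|$ is symmetric. □

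*Remark 2*
For large $p=p(\theta)$ these bounds are smaller than some $\zeta<1$. Then $\delta\geqslant1-\zeta$ and $\|r^k\|\leqslant\sqrt n\,\zeta^k\|r^0\|$, and in case (c) the factor $\sqrt n$ is absent. Part (c) also covers, after symmetric scaling to unit diagonal, every Hermitian matrix with positive diagonal and $\sum_{j\ne i}|A_{ij}|\leqslant\theta A_{ii}$, $\theta<\theta_{\rm h}$.

## 3. ON OPTIMALITY OF THE THRESHOLDS

All examples in this section are M-matrices with unit diagonal. They exploit the fact that an orthogonal projector may be large in the maximum norm. A similar stability question is known for finite element projections [11].

### 3.1. Two families of test matrices

Let the unknowns be indexed by a finite group $\Gamma$ with generators $s_1,\ldots,s_D$, and set

$$A=I-\theta W,\qquad (Wx)(g)=\frac1D\sum_{l=1}^Dx(gs_l)$$

The matrix $W$ is doubly stochastic, so $A\in\mathscr D(\theta)$. Fix integers $p\geqslant0$ and $m,J\geqslant1$, put $\ell=p+J(m+1)$, and let $D\geqslant\ell+2$. Elements of length at most $\ell+2$ are assigned *types* $\sigma$, with successors $\sigma^+$ and $\sigma^-$, as follows.

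*Symmetric family.* Here $\Gamma=\mathbf Z_2^D$ and the $s_l$ are the unit vectors, so that the graph is a hypercube. The type of an element is its number of non-zero coordinates, and $\sigma^+=\sigma^-=\sigma+1$. Put $\mathscr T_a=\{p+1+a(m+1)\}$ for $0\leqslant a\leqslant J$.

*Unsymmetric family.* Here $\Gamma$ is a finite quotient of the free group on $s_1,\ldots,s_D$ in which the reduced words of length at most $\ell+2$ remain distinct. Such a quotient exists because free groups are residually finite [12]. The type of a reduced word is obtained by writing $\mathsf a$ for each $s_l$ and $\mathsf b$ for each $s_l^{-1}$. Let $\sigma^+=\sigma\mathsf a$, $\sigma^-=\sigma\mathsf b$, and

$$\mathscr T_0=\{\mathsf a^{p+1}\},\qquad \mathscr T_{a+1}=\{\sigma\mathsf b^j\mathsf a:\ \sigma\in\mathscr T_a,\ 1\leqslant j\leqslant m\},\quad 0\leqslant a<J$$

In both families, let $o$ be the type of the identity, and let $\sigma_j$ be the result of applying the operation '$-$' to $\sigma$ exactly $j$ times. Let $\Sigma$ consist of

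- the types obtained from $o$ by at most $p$ operations '$+$';
- the types $\sigma_j$ with $\sigma\in\mathscr T_a$, $a<J$ and $1\leqslant j\leqslant m$.

These types have length at most $\ell$, and none of them lies in any $\mathscr T_a$. Let $S$ be the set of elements with type in $\Sigma$, and take $S_g=gS$. This pattern has level $p$.

By uniqueness of the minimizer, $M$ commutes with left translations. Hence $\mathbf 1$ is an eigenvector of $M$. In the symmetric family $M_{gg'}$ depends only on $g+g'$, so $M$ is symmetric.

**Lemma**
Put $\alpha=1+\theta+\cdots+\theta^m$. Let $\beta=m\theta^{m+1}$ in the symmetric family and $\beta=\theta^2+\cdots+\theta^{m+1}$ in the unsymmetric one. Define $\mu_D$ by $M\mathbf 1=\mu_D\mathbf 1$. Then

$$\liminf_{D\to\infty}\|R\|_\infty\geqslant\theta^{p+1}\Big(\alpha\sum_{a=0}^{J-1}\beta^a+\beta^J\Big)\tag{11}$$

$$\lim_{D\to\infty}\mu_D=1-\theta^{p+1}\big(H_*+(-\beta)^J(1-H_*)\big),\qquad H_*=\frac{\alpha}{1+\beta}>1\tag{12}$$

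*Proof*
Use (3) for the row of the identity element, with an $x$ that depends only on the type wherever the type is defined.

At elements of length at most $\ell+1$, both $W$ and $W^{\rm T}$ map functions of the type to functions of the type. In the symmetric family,

$$(Wf)(\sigma)=(1-\sigma/D)f(\sigma+1)+(\sigma/D)f(\sigma-1)$$

In the unsymmetric family, $(Wf)(\sigma)=f(\sigma^+)$ unless $\sigma$ ends in $\mathsf b$. In that case a fraction $1/D$ of the weight goes instead to $\sigma$ with its last letter deleted. The same holds for $W^{\rm T}$ with the letters exchanged.

The non-singular system $(AA^{\rm T}y)_S=(Ax)_S$, $y_T=0$, thus reduces to a system for $y(\sigma)$, $\sigma\in\Sigma$, whose size does not depend on $D$. As $D\to\infty$, its coefficients tend to those of

$$h(\sigma)=\theta h(\sigma^+)\quad(\sigma\in\Sigma)\tag{13}$$

where

$$h(\sigma)=x(\sigma)-y(\sigma)+\theta y(\sigma^-),\qquad y=0\text{ outside }\Sigma\tag{14}$$

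With the types ordered by length, this system for $y$ is unit triangular. The solutions therefore converge, and it suffices to solve (13), (14).

Let $x=\xi_a$ on each $\sigma\in\mathscr T_a$ and, if $a<J$, on $\sigma_1,\ldots,\sigma_m$. We show by descending induction that $h$ has a constant value $H_a$ on $\mathscr T_a$. For $\sigma\in\mathscr T_J$ one has $y(\sigma)=y(\sigma^-)=0$, so $H_J=\xi_J$.

For $\sigma\in\mathscr T_a$ with $a<J$, one has $y(\sigma_0)=y(\sigma_{m+1})=0$. Summing (14) with weights $\theta^j$ gives

$$\sum_{j=0}^m\theta^jh(\sigma_j)=\alpha\xi_a$$

By (13), for $1\leqslant j\leqslant m$ the value $h(\sigma_j)$ is $\theta^{m+1-j}H_{a+1}$ in the symmetric family and $\theta H_{a+1}$ in the unsymmetric one. In both cases,

$$H_a=\alpha\xi_a-\beta H_{a+1},\qquad h(o)=\theta^{p+1}H_0$$

Taking $\xi_a=(-1)^a$, with $x=0$ elsewhere, proves (11). Taking $x=\mathbf 1$ proves (12), where $H_*>1$ because $\beta<\theta+\cdots+\theta^m$. □

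### 3.2. Exactness of the estimates

**Theorem 3**
(a) For $\theta\leqslant1/2$, the infimum of $\delta$ over symmetric M-matrices in $\mathscr D(\theta)$ of all orders and over all patterns is $(1-2\theta)/(1-\theta)$.

(b) For $0<\theta<1$ and $p\geqslant0$, the supremum of $\|R\|_\infty$ over M-matrices in $\mathscr D(\theta)$ and patterns of level $p$ is $\theta^{p+1}\Phi_{\rm u}(\theta)$. Over symmetric M-matrices it is $\theta^{p+1}\Phi_{\rm h}(\theta)$. For $p\geqslant1$, both statements remain true if only the pattern of $A^p$ is allowed.

*Proof*
Take the symmetric family with $J=1$. The limit in (12) is then

$$1-\theta^{p+1}(\alpha-\beta)\ \longrightarrow\ 1-\frac{\theta^{p+1}}{1-\theta}\qquad(m\to\infty)\tag{15}$$

For $p=0$, this and Theorem 1 give (a).

As $J\to\infty$, the right-hand side of (11) tends to $\theta^{p+1}\alpha/(1-\beta)$ if $\beta<1$, and to infinity otherwise. In the symmetric family the supremum over $m$ is $\theta^{p+1}\Phi_{\rm h}(\theta)$; for $\theta\geqslant\theta_{\rm h}$, take $m=4$. In the unsymmetric family, $\alpha\to1/(1-\theta)$ and $\beta\to\theta^2/(1-\theta)$ as $m\to\infty$, which gives $\theta^{p+1}\Phi_{\rm u}(\theta)$. Theorem 2 supplies the opposite inequalities. The last assertion follows from Lemma A2 by letting $\eta\to0$. □

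### 3.3. Singularity and stagnation

The symmetric examples below require

$$\theta+\theta^{p+1}>1\qquad\text{or}\qquad\theta>\theta_{\rm h}\tag{16}$$

For $p=0$ this means $\theta>1/2$.

**Theorem 4**
Let $p\geqslant0$ and $\theta<1$, and suppose that (16) holds or that $\theta>\theta_{\rm u}$. Then there is $n_0=n_0(\theta,p)$ with the following properties.

(a) For some M-matrix in $\mathscr D(\theta)$ of order $n_0$ and some pattern, $G$ is singular.

(b) For every $k\geqslant2$ there are an M-matrix in $\mathscr D(\theta)$ of order $kn_0$, a pattern and an $r^0\ne0$ such that $G$ is non-singular and $\|r^{k-1}\|\geqslant\frac12\|r^0\|$.

If $p\geqslant1$, the pattern in both cases is exactly that of $A^p$. If (16) holds, the matrices $A$ are symmetric.

*Proof*
We first choose a test matrix with $\mu_D<0$. If $\theta+\theta^{p+1}>1$, this is possible in the symmetric family by (15). If $\theta>\theta_{\rm h}$, take the symmetric family with $m=4$. In the remaining case, take the unsymmetric family with $m$ large. In the last two cases $\beta>1$, so the limit in (12) is negative for large odd $J$.

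If $p\geqslant1$, replace $W$ and the pattern by those of Lemma A2, with $\eta>0$ to be chosen. Keep the pattern fixed, and let $M(t)$ be the preconditioned matrix of $I-tW$, $0\leqslant t\leqslant\theta$.

The real vectors invariant under $\Gamma$ form a subspace $\mathscr V$ that is preserved by $M(t)$. For $p=0$, and also for $p\geqslant1$ with $\eta=0$, the restriction of $M(\theta)$ to $\mathscr V$ has the simple eigenvalue $\mu_D$, and any other eigenvalue equals 1. Hence, for small $\eta$,

$$\det\big((M(\theta)-\mu I)|_{\mathscr V}\big)<0,\qquad0\leqslant\mu\leqslant1/2$$

The corresponding determinant for $M(0)=I$ is positive. By continuity, each $\mu\in[0,1/2]$ is an eigenvalue of $M(t)$ for some $t=t(\mu)\in(0,\theta)$. The choice $\mu=0$ proves (a), with $n_0$ the order of $W$.

The function $\det M(t)$ is rational and equals 1 at $t=0$. Thus $M(t)$ is singular for only finitely many $t$, and $M(t(\mu))$ is non-singular for all but finitely many $\mu$. Choose distinct $\lambda_1,\ldots,\lambda_k\in(0,1/2]$ outside this exceptional set, and form the direct sum of the matrices $I-t(\lambda_j)W$ and of their patterns. The resulting $M$ is non-singular and has orthonormal eigenvectors for $\lambda_1,\ldots,\lambda_k$, one in each block.

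Now let $\lambda_1\to0$ with the other $\lambda_j$ fixed. In Lemma A3 one has $L_1\to1$ and $L_j\to0$ for $j>1$. This proves (b). □

Next we show that the dependence on $\gamma$ and $\delta$ in (2) is also unavoidable for SAI.

**Theorem 5**
Let $\theta<1$ and $p\geqslant0$ satisfy (16). There are $c=c(\theta,p)>0$ and an absolute constant $\delta_0>0$ with the following property. Whenever

$$0<\delta\leqslant\delta_0,\qquad 1/c\leqslant\tilde\gamma\leqslant\delta^{-1/4}$$

one can find a symmetric M-matrix in $\mathscr D(\theta)$, a pattern of level $p$ and an $r^0\neq0$ such that $M$ is symmetric positive definite, $\lambda_{\min}(M)=\delta$, $\gamma\leqslant\tilde\gamma$, and

$$\|r^k\|\geqslant\tfrac12\|r^0\|\qquad\text{for all}\quad k\leqslant c\,\tilde\gamma\,\frac{\log(1/\delta)}{\log\log(1/\delta)}$$

*Proof*
Take a member of the symmetric family with $\mu_D<0$, without applying Lemma A2. Let $n_0=2^D$ and define $M(t)$ as before. This matrix is symmetric, and its least eigenvalue passes continuously from 1 to a negative number. Thus every $\mu\in(0,1)$ is the least eigenvalue of some $M(t)$ with $0<t<\theta$.

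By (3), each row of $R$ is the corresponding row of an orthogonal projector. Its squared norm therefore equals its diagonal entry, so that

$$\|I-M(t)\|_{\rm F}^2=\operatorname{trace}(I-M(t))\leqslant n_0(1-\mu)\tag{17}$$

Set $c=1/(24n_0)$ and $b=\lfloor\tilde\gamma/(3n_0)\rfloor\geqslant\tilde\gamma/(6n_0)$. Form a direct sum with one block for each of the $b+q+1$ nodes of Lemma A4, this node being the least eigenvalue of the block. Then $\lambda_{\min}(M)=\delta$, and (17) gives $\gamma\leqslant3n_0b\leqslant\tilde\gamma$.

Lemmas A3 and A4 give $\|r^k\|\geqslant\frac12\|r^0\|$ for $k\leqslant b+q$. With $\tau=\log(1/\delta)$, one has $b+q\geqslant b\tau/(4\log\tau)\geqslant c\tilde\gamma\tau/\log\tau$. □

*Remark 3*
In Theorem 5 one has $\kappa=1$, so the lower bound matches (2) up to a factor depending on $\theta$ and $p$. In Theorems 4 and 5, both $A$ and $G$ have at most $n_0$ non-zeros per row, independently of $n$. No attempt has been made to keep $n_0$ small.

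*Remark 4*
For a fixed $p\geqslant1$, our results only bracket the onset of singularity. For example, $0.57^2\,\Phi_{\rm h}(0.57)<0.99$. With the pattern of $A$, the SAI of a Hermitian matrix in $\mathscr D(\theta)$ is therefore non-singular for $\theta\leqslant0.57$, while it can be singular for $\theta>0.618\ldots$

## 4. RELATION TO THE CHOICE OF APPROXIMATE INVERSE

### 4.1. A good preconditioner with the same pattern

Define $\widehat G$ on the same pattern by the classical conditions $(I-\widehat GA)_{ij}=0$ for $j\in S_i$, see Reference [8]. The $i$th row of $I-\widehat GA$ is then the $i$th row of $Z$, extended by zeros. By (5), one has $\|I-\widehat GA\|_\infty\leqslant\theta^{p+1}$ for every $\theta<1$. Thus every pattern used in Section 3 supports a good preconditioner.

The two matrices can have almost the same Frobenius residual. Let $z=Z^{\rm H}e_i$, where $e_i$ is the $i$th unit vector. By (4) with $x=e_i$, the squared norm of the $i$th row of $R$ is

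$$R_{ii}=z^{\rm H}(I+Z^{\rm H}Z)^{-1}z\geqslant\frac{\|z\|^2}{1+\|Z\|^2}$$

In the symmetric family, the restriction of $W$ to elements of length at most $\ell+1$ has the form $U+U^{\rm T}$, with $\|U\|_\infty\leqslant1$ and $\|U\|_1\leqslant(\ell+1)/D$. Hence $\|Z\|^2=O(1/D)$ for $A=I-tW$, uniformly in $t\leqslant\theta$, and

$$\gamma\leqslant\|I-\widehat GA\|_{\rm F}^2\leqslant(1+O(1/D))\gamma$$

Under (16), with $m$ and $J$ chosen as in Theorem 4, $G$ is singular at some $t<\theta$ for every large $D$. An arbitrarily small relative gain in $\gamma$ can therefore turn a rapidly convergent preconditioner into a singular one.

### 4.2. Row tolerances and small entries

The usual test on row residuals does not detect this failure. Since the identity is admissible for every pattern, each row of $R$ in the test families has norm at most $\theta/\sqrt D$.

Lemma A2 produces the pattern of $A^p$ by means of small entries, which the thresholding of Reference [9] might remove. However, for $p\geqslant2$ and under (16), the matrix in Theorem 4(a) can be chosen with *all off-diagonal non-zeros equal*.

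To see this, take the graph of Lemma A2 and replace each old vertex by $N$ copies, with adjacency inherited from the originals. Give every edge the weight $1/(ND+c_0)$, with $c_0$ as in that lemma, and let $A$ be $I$ minus $t$ times the resulting matrix. The vectors constant on each class of copies form a reducing subspace, and $A=I$ on its orthogonal complement.

Since $p\geqslant2$, each $S_i$ is a union of classes and depends only on the class of $i$. By (3), $M$ acts on this subspace as the preconditioned matrix of the restriction of $A$, written in the orthonormal basis of class indicators. In this basis, the weights between old vertices tend to $1/D$ as $N\to\infty$, and all other weights are $O(N^{-1/2})$. The proof of Theorem 4(a) therefore applies with $N\to\infty$ in place of $\eta\to0$.

## 5. NUMERICAL EXAMPLE

Singularity already occurs at order 10. Let $X$ be the adjacency matrix of the Petersen graph, let $Y$ be that of its complement, and take $A=4I-X$. Then $A/4\in\mathscr D(3/4)$.

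On three common eigenspaces, of dimensions $1,5,4$, the eigenvalues of $X$ are $3,1,-2$ and those of $Y$ are $6,-2,1$. On the pattern of $I+Y$, consider

$$G=\tfrac1{27}(6I-Y)$$

The eigenvalues of $GA$ are $0,\,8/9,\,10/9$. Hence $(I-GA)A^{\rm T}=X/3$, which vanishes on the pattern. These are the normal equations, so $G$ is the minimizer. The diagonal pattern gives $G=\frac4{19}I$ instead. Enlarging the pattern thus lowers $\gamma$ from $30/19$ to $10/9$, while $\delta$ falls from $4/19$ to zero.

Table II evaluates the bounds of Theorem 2. Here $p_{\rm u}$ and $p_{\rm h}$ are the least levels at which the supremum of $\|R\|_\infty$ is below 1, for general and Hermitian matrices, respectively. By Theorem 3, these levels cannot be lowered.

**Table II.** Worst-case constants and required levels.

| $\theta$ | $\Phi_{\rm u}$ | $p_{\rm u}$ | $\Phi_{\rm h}$ | $p_{\rm h}$ |
|---|---|---|---|---|
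| 0.40 | 2.27 | 0 | 1.79 | 0 |
| 0.50 | 4 | 2 | 2.33 | 1 |
| 0.60 | 25 | 6 | 3.56 | 2 |
| 0.70 | $\infty$ | none | 9.06 | 6 |
| 0.75 | $\infty$ | none | 60.08 | 14 |
| 0.76 | $\infty$ | none | $\infty$ | none |

## 6. CONCLUSION

For the Frobenius norm approximate inverse of a matrix in $\mathscr D(\theta)$, we have shown that:

(a) a logarithmic iteration bound holds for all patterns when $\theta<1/2$, with the sharp spectral bound (7), and fails when $\theta>1/2$;

(b) patterns of high fixed powers of $A$ move this threshold exactly to $(\sqrt5-1)/2$ in general, and to $4^{-1/5}$ in the Hermitian case;

(c) under (16), the order of the bound (2) is attained, in the range of Theorem 5, by symmetric M-matrices that need no preconditioning at all.

The upper bounds hold however the pattern is selected. The lower bounds concern prescribed patterns, and it remains open whether they persist under adaptive selection. The exact singularity threshold for a fixed $p\geqslant1$ is also open.

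## APPENDIX A

**Lemma A1**
Let $|F|\mathbf 1+|Q|\mathbf 1\leqslant\theta\mathbf 1$, where $F$ is square and $0<\theta<1$. For each row $s$ there are weights $q_m\geqslant0$, $m=1,2,\ldots,\infty$, with sum 1, such that (with $\theta^\infty=0$)

$$(|F|^{m-1}|Q|\mathbf 1)_s\leqslant q_m\theta^m\quad(m<\infty),\qquad \sum_{j\geqslant0}(|F|^j\mathbf 1)_s=\sum_mq_m\frac{1-\theta^m}{1-\theta}$$

*Proof*
Put $a_j=\theta^{-j}(|F|^j\mathbf 1)_s$, so that $a_0=1$. Multiplying the hypothesis by $\theta^{-m}|F|^{m-1}$ gives

$$0\leqslant\theta^{-m}(|F|^{m-1}|Q|\mathbf 1)_s\leqslant a_{m-1}-a_m$$

Take $q_m=a_{m-1}-a_m$ and $q_\infty=\lim a_j$. Then $a_j=\sum_{m>j}q_m$, and summation of $\theta^ja_j$ gives the identity. □

**Lemma A2**
Let $W$ and the pattern be as in Section 3.1, with $p\geqslant1$, and let $M(t)$ be the preconditioned matrix of $I-tW$. There are non-negative matrices $W_\eta$, $\eta\geqslant0$, of one order, with zero diagonal and with row and column sums at most 1, and there is one pattern, such that:

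(i) this pattern is that of $(I-tW_\eta)^p$ for all $\eta>0$ and $0<t<1$;

(ii) the corresponding preconditioned matrix $M_\eta(t)$ is continuous for $\eta\geqslant0$, $0\leqslant t<1$, and $M_0(t)=M(t)\oplus I$.

The construction preserves symmetry of $W$ and invariance under $\Gamma$.

*Proof*
For each pair $g\ne g'$ with $g'\in S_g$, add a path of length $p$ from $g$ to $g'$ through $p-1$ new vertices. In the symmetric family, use one undirected path for each unordered pair. The group $\Gamma$ permutes these paths. Let $E$ be their adjacency matrix, and set

$$c_0=\max(\|E\|_1,\|E\|_\infty),\qquad W_\eta=\frac{(W\oplus0)+\eta E}{1+c_0\eta}$$

The graph of $W_\eta$ is the same for all $\eta>0$, and it defines the pattern in (i).

Consider a shortest route of length at most $p$ between old vertices. It either lies in the old graph or consists of a single added path. Since the original pattern has level $p$, the old vertices in the new pattern of $g$ are exactly those of $S_g$.

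For a fixed pattern, the rows of $G$ solve least squares problems of full rank, so they depend continuously on the matrix. At $\eta=0$ the matrix is $(I-tW)\oplus I$ and these problems decouple, which proves (ii). □

The next statement is a form of Lemma A2 in Reference [2].

**Lemma A3**
Let $M$ have orthonormal eigenvectors $v_1,\ldots,v_k$ with distinct eigenvalues $\lambda_1,\ldots,\lambda_k$, and put $L_j=\prod_{l\ne j}|\lambda_l/(\lambda_l-\lambda_j)|$. Then $r^0=\sum_j\sqrt{L_j}\,v_j$ satisfies $\|r^{k-1}\|\geqslant\|r^0\|/\sum_jL_j$.

*Proof*
Let $\deg P<k$ and $P(0)=1$. Lagrange interpolation and the Cauchy–Schwarz inequality give

$$1\leqslant\sum_jL_j|P(\lambda_j)|\leqslant\|r^0\|\,\|P(M)r^0\|$$

Since $\|r^0\|^2=\sum_jL_j$, the claim follows. □

**Lemma A4**
There is $\delta_0>0$ such that the following holds for $0<\delta\leqslant\delta_0$ and all integers $1\leqslant b\leqslant\delta^{-1/4}$. Put $\tau=\log(1/\delta)$ and $q=\lfloor b\tau/(4\log\tau)\rfloor$. The nodes

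$$\mu_j=\delta(1+\pi^2j^2)\quad(0\leqslant j\leqslant b),\qquad \nu_l=1-\frac{l}{q\tau}\quad(1\leqslant l\leqslant q)$$

are distinct and lie in $[\delta,1)$. Their distances from 1 sum to at most $3b$, and their weights $L$ from Lemma A3 sum to at most 2.

*Proof*
For small $\delta$ one has $q\geqslant1$, $\mu_j\leqslant11\sqrt\delta\leqslant1/4$ and $\nu_l\geqslant1/2$. The distances from 1 sum to at most $b+1+q/\tau\leqslant3b$.

First consider the nodes $\mu_j$ alone. The weight of $\mu_0$ is $\prod_{l=1}^b(1+(\pi l)^{-2})\leqslant\sinh1$. For $j\geqslant1$,

$$\prod_{0\leqslant l\leqslant b,\ l\ne j}|l^2-j^2|=\tfrac12(b-j)!\,(b+j)!\geqslant\tfrac12(b!)^2$$

so the weight of $\mu_j$ is at most $2\sinh1/(1+\pi^2j^2)$. These weights sum to at most $\frac43\sinh1<1.6$. Including the nodes $\nu_l$ multiplies each of them by at most $(1-22\sqrt\delta)^{-q}$. This factor tends to 1 as $\delta\to0$, uniformly in $b$, because $q\sqrt\delta\leqslant\tau\delta^{1/4}$.

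The weights of the nodes $\nu_l$ sum to at most

$$(44\sqrt\delta)^b\sum_{l=1}^q\frac{(q\tau)^{q-1}}{(l-1)!\,(q-l)!}=(44\sqrt\delta)^b\frac{(2q\tau)^{q-1}}{(q-1)!}\leqslant(44\sqrt\delta)^b(2{\rm e}\tau)^q$$

For large $\tau$ one has $\log(2{\rm e}\tau)\leqslant\frac43\log\tau$, whence $(2{\rm e}\tau)^q\leqslant\delta^{-b/3}$. The last sum is thus at most $(44\delta^{1/6})^b$, which tends to zero uniformly in $b$. □
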